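\documentclass[a4paper,leqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\Kc}{\overline{\mathcal{K}}}
\newcommand{\KV}{\overline{\mathcal{K}}^{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\PA}{\overline{\mathbb{P}(A)}}
\newcommand{\opnorm}[1]{\Vert #1 \Vert_{\mathrm{op}}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spr}{spr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Krylov solvability from the resolvent identity]{Krylov solvability in Banach space from the first resolvent identity}
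\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Krylov solvability, Krylov subspace, Krylov escape, inverse linear problems, closed operator, resolvent, Banach space}
\subjclass[2020]{47A10, 47A15, 65J10, 65J22}

\begin{document}

\begin{abstract}
Let $A$ be a closed operator on a complex Banach space and $g$ an $A$-smooth vector. Caruso has shown that, in the absence of Krylov escape, the Krylov solvability of $(A-\zeta\1)f=g$ at one point $\zeta$ of the resolvent set extends to the connected component of that point. We prove this by a single distance estimate that uses only polynomial division and the first resolvent identity. The hypothesis on Krylov escape turns out to be unnecessary. We also give short proofs of his two companion theorems, on the Krylov intersection and on polynomial approximation of the resolvent of a bounded operator.
\end{abstract}

\maketitle

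\section{Introduction}\label{sec:intro}

Many iterative solvers for linear equations build their approximations by applying the operator repeatedly to the datum (see the monographs \cite{Nevanlinna,Saad}). In infinite dimensions such approximations may be unable to reach the solution, even when the operator has a bounded inverse.

To fix the setting, let $A$ be a closed operator on a complex Banach space $X$ and consider the inverse linear problem
\begin{equation}\label{eq:problem}
Af=g\,.
\end{equation}
The datum $g$ is assumed to be \emph{$A$-smooth}, that is, to lie in $C^\infty(A):=\bigcap_{n}\cD(A^n)$. It generates the \emph{Krylov subspace}
\begin{equation}\label{eq:Krylov}
\cK(A,g):=\{p(A)g \,|\, p \text{ a polynomial}\}\,,
\end{equation}
and \eqref{eq:problem} is called \emph{Krylov solvable} if it has a solution in the closure of $\cK(A,g)$. The shifts $A-\zeta\1$ all generate the same Krylov subspace, so one may ask how the Krylov solvability of $(A-\zeta\1)f=g$ depends on $\zeta$.

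In Hilbert space, Krylov solvability was studied by Caruso, Michelangeli and Novati \cite{CMN} for bounded operators, and in \cite{CM,C-struct} for unbounded ones. In the unbounded case $A$ may send a vector of $\overline{\cK(A,g)}\cap\cD(A)$ outside $\overline{\cK(A,g)}$, which is known as \emph{Krylov escape} \cite{CM}. The Banach space theory was taken up by Caruso in \cite{C-Banach}. The main spectral result there, \cite[Th.~3.5]{C-Banach}, states that if there is no Krylov escape, then Krylov solvability at a point of the resolvent set extends to the component of that point. The proof expands the resolvent in a power series, handles the powers of the resolvent by an induction that rests on two inductive lemmas, and moves the expansion along a chain of discs covering a path. The procedure is then repeated in operator norm to approximate the resolvent of a bounded operator by polynomials \cite[Th.~3.1]{C-Banach}.

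Our purpose is to replace this by one inequality. Let $d(\zeta)$ be the distance from $(A-\zeta\1)^{-1}g$ to the Krylov subspace. For $z$ and $\zeta$ in the resolvent set we show that
\begin{equation}\label{eq:idea}
d(z)=0 \quad\Longrightarrow\quad d(\zeta)\leqslant |\zeta-z|\,\opnorm{(A-z\1)^{-1}}\,d(\zeta)\,.
\end{equation}
Hence the zero set of $d$ is open as well as closed, which is the theorem. The argument needs no series, holomorphy, duality or powers of the resolvent. It also never applies $A$ to a limit of Krylov vectors, so the hypothesis on Krylov escape can be dropped.

The ingredients are classical. For bounded operators, the fact that invariance of a closed subspace under the resolvent spreads over a component of the resolvent set belongs to invariant subspace theory (see \cite{RR,Herrero}). The operator norm statement is a case of spectral permanence in Banach algebras \cite[Th.~10.18]{Rudin}. We borrow the open-and-closed argument from this circle of ideas. The other customary route combines the Hahn--Banach theorem with the identity theorem for scalar resolvents; see \cite{BDKMP} for a recent use with cyclic subspaces of bounded operators. Division of a polynomial by $t-z$ is a standard device in the theory of orthogonal polynomials. Our contribution is to combine it with the resolvent identity in the form \eqref{eq:idea}, which applies directly to closed operators.

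There are two further sections. Section~\ref{sec:structure} uses the division identity to compute the Krylov intersection when $0$ is in the resolvent set, and recovers the structural theorem \cite[Th.~2.6]{C-Banach}. Section~\ref{sec:spectral} contains the main theorem, whose proof can be read on its own, together with its consequences and an example. No result of \cite{C-Banach} is used in the proofs.

\subsection{Notation}~

The domain $\cD(A)$ need not be dense. We write $V$ for $\cD(A)$ with the graph norm $\Vert x\Vert_X+\Vert Ax\Vert_X$. We abbreviate $\cK(A,g)$ to $\cK$, and denote its closures in $X$ and in $V$ by $\Kc$ and $\KV$. The bounded operators on $X$ form the Banach space $\mathscr{B}(X)$, with norm $\opnorm{\cdot}$, and $\spr A$ is the spectral radius of $A\in\mathscr{B}(X)$.

For $\zeta$ in the resolvent set $\rho(A)$ we put $\cR(\zeta):=(A-\zeta\1)^{-1}$, and $\rho(A,\zeta)$ is the component of $\rho(A)$ containing $\zeta$. The first resolvent identity reads
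\begin{equation}\label{eq:resolvent}
\cR(\zeta)=\cR(z)+(\zeta-z)\cR(z)\cR(\zeta)\,,\qquad z,\zeta\in\rho(A)\,.
\end{equation}
It implies the norm continuity of $\cR$: if $|\zeta-z|\opnorm{\cR(z)}\leqslant\frac12$, then $\opnorm{\cR(\zeta)}\leqslant2\opnorm{\cR(z)}$, and so $\opnorm{\cR(\zeta)-\cR(z)}\leqslant2|\zeta-z|\opnorm{\cR(z)}^2$.

\section{The structure of $\cK(A,g)$ and the Krylov intersection}\label{sec:structure}

We recall the Krylov intersection from \cite{CMN,C-struct,C-Banach}, allowing the complement in its definition to be merely algebraic.

\begin{definition}
Let $A$ be closed and $g\in C^\infty(A)$. Let $G\subset V$ be a linear subspace, not necessarily closed, with $\KV+G=V$ and $\KV\cap G=\{0\}$. The \emph{Krylov intersection} relative to $G$ is
\[\cI(A,g):=\Kc\cap A(G)\,.\]
\end{definition}

It can be computed from the action of the resolvent on $\Kc$.

\begin{lemma}\label{lem:division}
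Let $A$ be closed, $g\in C^\infty(A)$ and $z\in\rho(A)$. Then
\[\cR(z)\Kc=\KV+\C\,\cR(z)g\,.\]
\end{lemma}

\begin{proof}
Division of polynomials by $t-z$ gives $\cK=(A-z\1)\cK+\C g$, so that $\cR(z)\cK=\cK+\C\,\cR(z)g$. The map $\cR(z):X\to V$ is bounded, because $A\cR(z)=\1+z\cR(z)$, and it has the bounded inverse $A-z\1:V\to X$. It therefore carries $\Kc$ onto the closure of $\cK+\C\,\cR(z)g$ in $V$. This closure is $\KV+\C\,\cR(z)g$, since the sum of a closed subspace and a finite-dimensional one is closed.
\end{proof}

\begin{theorem}\label{th:intersection}
Let $A$ be closed, $g\in C^\infty(A)\cap\ran A$, and $G$ as above. Write a solution of $Af=g$ as $f=m+v$, with $m\in\KV$ and $v\in G$.
\begin{itemize}
\item[(i)] If $\cI(A,g)=\{0\}$, then $m$ is a solution lying in $\KV$.
\item[(ii)] If $0\in\rho(A)$, then $\cI(A,g)=\C\,Av$. In particular, $f\in\KV$ if and only if $\cI(A,g)=\{0\}$.
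\end{itemize}
\end{theorem}

\begin{proof}
(i) The map $A:V\to X$ is continuous and $A\cK\subset\cK$, so $Am\in\Kc$. Hence $g-Am=Av\in\Kc\cap A(G)=\{0\}$.

(ii) By Lemma~\ref{lem:division}, $A^{-1}\Kc=\KV+\C f=\KV+\C v$. Therefore
\[A^{-1}\cI(A,g)=\big(\KV+\C v\big)\cap G=\C v\,.\]
Finally, $v=0$ exactly when $f\in\KV$.
\end{proof}

\begin{remark}
Taking $G$ closed gives \cite[Th.~2.6]{C-Banach}, and the proof of (i) is the one given there. The formula in (ii) adds that the Krylov intersection has dimension at most one when $0\in\rho(A)$. Algebraic complements always exist, so the theorem also applies when $\KV$ has no topological complement.
\end{remark}

\section{The spectral approach}\label{sec:spectral}

We state the results first and prove them in Section~\ref{sec:proofs}. The main one is the following.

\begin{theorem}\label{th:main}
Let $A$ be a closed operator on $X$, let $g\in C^\infty(A)$, and let $\Omega\subset\rho(A)$ be connected. If $\cR(\zeta_0)g\in\Kc$ for some $\zeta_0\in\Omega$, then $\cR(\zeta)g\in\Kc$ for every $\zeta\in\Omega$.
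\end{theorem}

\begin{remark}
With $\Omega=\rho(A,\zeta_0)$ this is \cite[Th.~3.5]{C-Banach} without the hypothesis $A\big(\Kc\cap\cD(A)\big)\subset\Kc$. Example~\ref{eg:escape} shows that the omitted hypothesis does not follow from the others. Connectedness cannot be omitted: for the shift $e_n\mapsto e_{n+1}$ on $\ell^2(\mathbb{Z})$ and $g=e_0$, we have $\cR(2)g\in\Kc$ but $\cR(0)g=e_{-1}\notin\Kc$.
\end{remark}

The same conclusion holds in the graph norm, which is the notion of solvability in Theorem~\ref{th:intersection}.

\begin{corollary}\label{cor:graph}
Let $A$, $g$ and $\Omega$ be as in Theorem~\ref{th:main}. If $\cR(\zeta_0)g\in\KV$ for some $\zeta_0\in\Omega$, then $\cR(\zeta)g\in\KV$ for every $\zeta\in\Omega$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:main} gives $\cR(\zeta)g\in\Kc$. By \eqref{eq:resolvent} and Lemma~\ref{lem:division},
\[\cR(\zeta)g=\cR(\zeta_0)\big(g+(\zeta-\zeta_0)\cR(\zeta)g\big)\in\cR(\zeta_0)\Kc=\KV\,.\qedhere\]
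\end{proof}

The operator norm result \cite[Th.~3.1]{C-Banach} is obtained by applying Theorem~\ref{th:main} in the space $\mathscr{B}(X)$.

\begin{theorem}\label{th:opnorm}
Let $A\in\mathscr{B}(X)$, and let $\PA$ be the operator norm closure of the set $\mathbb{P}(A)$ of polynomials in $A$. If $|\zeta_0|>\spr A$, then $\cR(\zeta)\in\PA$ for every $\zeta\in\rho(A,\zeta_0)$.
\end{theorem}

\subsection{Proofs of Theorems~\ref{th:main} and \ref{th:opnorm}}\label{sec:proofs}~

\begin{proof}[Proof of Theorem~\ref{th:main}]
The set $S:=\{z\in\Omega\,|\,\cR(z)g\in\Kc\}$ contains $\zeta_0$, and it is closed in $\Omega$ because $\cR$ is continuous. It suffices to show that it is open in $\Omega$.

Fix $z\in S$. Division of polynomials by $t-z$ gives $\cK=(A-z\1)\cK+\C g$, so
\begin{equation}\label{eq:invariance}
\cR(z)\cK=\cK+\C\,\cR(z)g\subset\Kc\,.
\end{equation}
Let $\zeta\in\Omega$ and $u:=\cR(\zeta)g$. For every $k\in\cK$, the resolvent identity \eqref{eq:resolvent} gives
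\[u-\cR(z)\big(g+(\zeta-z)k\big)=(\zeta-z)\cR(z)(u-k)\,.\]
The vector subtracted from $u$ on the left lies in $\Kc$, by \eqref{eq:invariance}. Taking norms and then the infimum over $k\in\cK$, we get
\begin{equation}\label{eq:distance}
\dist(u,\Kc)\leqslant|\zeta-z|\,\opnorm{\cR(z)}\,\dist(u,\Kc)\,.
\end{equation}
Thus $u\in\Kc$, that is $\zeta\in S$, whenever $|\zeta-z|\,\opnorm{\cR(z)}<1$.
\end{proof}

\begin{remark}
The contraction factor in \eqref{eq:distance} is the ratio of the usual Neumann series. That series constructs the vector $u$, but here $u$ is already known to exist. One step of the contraction, measured modulo $\Kc$, is then enough to locate it.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:opnorm}]
Let $L$ be the bounded operator $B\mapsto AB$ on $\mathscr{B}(X)$. Then $\cK(L,\1)=\mathbb{P}(A)$. For $\zeta\in\rho(A)$, the resolvent of $L$ at $\zeta$ is $B\mapsto\cR(\zeta)B$, which sends $\1$ to $\cR(\zeta)$. By Theorem~\ref{th:main}, applied to $L$ with datum $\1$ and $\Omega=\rho(A,\zeta_0)$, we need only find one $z\in\Omega$ with $\cR(z)\in\PA$.

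The connected set $\{|z|>\spr A\}$ lies in $\Omega$, so we may take $z\in\Omega$ with $|z|>\opnorm{A}$. For every $P\in\mathbb{P}(A)$,
\[\cR(z)-z^{-1}(AP-\1)=z^{-1}A\big(\cR(z)-P\big)\,.\]
Hence $\delta:=\dist\big(\cR(z),\PA\big)$ satisfies $\delta\leqslant|z|^{-1}\opnorm{A}\,\delta$, and $\delta=0$.
\end{proof}

\subsection{Krylov solvability in the presence of Krylov escape}~

We close with a pair $(A,g)$ to which Theorem~\ref{th:main} applies although Krylov escape occurs. The construction modifies \cite[Example~3]{CM}, with a shift added to make the operator invertible.

\begin{example}\label{eg:escape}
On $\ell^2=\ell^2(\N)$, where $\N=\{1,2,\dots\}$, let $D$ be multiplication by $1/n$. The vector $w:=(1/n)_{n}$ is in $\ell^2$ but not in $\ran D$. Define a bounded operator on $X=\ell^2\oplus\ell^2$ by
\[T(x,y):=\big(Dx+y_1w,\ (y_2,y_3,\dots)\big)\,.\]
It is injective, because $D$ is injective and $w\notin\ran D$. Its range is dense, because it contains $\ran D\oplus\{0\}$ and projects onto the second summand. So $A:=T^{-1}$ is closed and densely defined, with $0\in\rho(A)$ and $\cR(0)=T$.

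Take $g:=\big((2^{-n})_n,0\big)$. Then $g\in C^\infty(A)$ and $A^kg=\big((n^k2^{-n})_n,0\big)$. If $(x,0)$ is orthogonal to all these vectors, then the function $\sum_n\overline{x_n}\,2^{-n}s^n$, holomorphic for $|s|<2$, vanishes with all its derivatives at $s=1$. This forces $x=0$, and so $\Kc=\ell^2\oplus\{0\}$.

It follows that $\cR(0)g=Tg\in\Kc$. On the other hand, $(w,0)=T(0,e_1)$ belongs to $\Kc\cap\cD(A)$, while $A(w,0)=(0,e_1)\notin\Kc$.
\end{example}

\end{document}
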